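# How Many Strict Partial Orders of Knots Does a Two-Layer Neural Network Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang (2025) explains two-layer neural networks by splines whose knots form $n$ non-crossing families, and asserts that such splines are universal. We study how far this mechanism can be pushed when the knots may be tilted and adapted to the target, with no bound on the number of units or on the weights. No fixed number of families suffices. Approximating all polynomials of degree $D$ with arbitrary precision takes $\Theta(D^{n-1})$ families, the same order as with parallel knots. For two-dimensional input, the best error of $k$ families on the unit ball of $H^r$ is $k^{-r}$ up to logarithms. In higher dimensions the exponent is $r/(n-1)$ up to an additive constant independent of $r$. The lower bounds assume only that no $k+1$ knots cross pairwise.

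## 1 Introduction

In the theory of Huang (2024, 2025), each local unit of a two-layer network supplies a knot, that is, a hyperplane, and the network imitates a spline over these knots. Theorem 18 of Huang (2025) asserts that the splines over *standard partitions* approximate every smooth function of $n$ variables. A standard partition is a grid cut out by $n$ strict partial orders of knots, where knots of the same order do not cross.

For axis-parallel knots the assertion fails, because such a spline is a polynomial of fixed degree plus a sum of univariate functions. But the orders seen in that paper's experiments are tilted, and one tilted order can contain arbitrarily many directions. One may therefore hope to repair the theorem by tilting the knots, or by using a few more orders. We show that neither works, and we estimate how many orders are needed.

### 1.1 Problem Description

Fix integers $n\ge2$, $m\ge0$ and $r\ge1$, and a cube $U\subset\mathbb R^n$. We consider finite sums
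$$g(x)=P(x)+\sum_a\alpha_a(\theta_a\cdot x-t_a)_+^m,\qquad |\theta_a|=1,\quad\deg P\le m, \tag{1.1}$$
where $t_+^0$ is the indicator of $t>0$. The hyperplanes $\theta_a\cdot x=t_a$ are the knots. Splines over a standard partition have this form (compare theorem 12 and equation 6.58 of Huang, 2025). The case $m=1$ is a ReLU network, and $m=0$ is the limit of steep sigmoidal units.

**Definition 1 (Crossing knots).** Two distinct knots *cross* if they meet in the interior of $U$. For $k\ge1$, let $\mathfrak S_k$ be the set of functions of the form 1.1 in which no $k+1$ knots cross pairwise.

Thus $\mathfrak S_k$ contains every sum whose knots split into $k$ non-crossing families, and standard partitions correspond to $k=n$. Put
$$E_k=\sup_{\|f\|_{H^r(U)}\le1}\ \inf_{g\in\mathfrak S_k}\|f-g\|_{L^2(U)}.$$
Let $k(D)$ be the least $k$ such that the $L^2(U)$-closure of $\mathfrak S_k$ contains all polynomials of degree at most $D$. We prove that
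$$k(D)\asymp D^{n-1}, \tag{1.2}$$
$$c\,(k\log^2(2k))^{-r}\le E_k\le Ck^{-r}\qquad(n=2), \tag{1.3}$$
$$c\,k^{-(r+\beta)/(n-1)}\le E_k\le Ck^{-r/(n-1)}\qquad(n\ge2), \tag{1.4}$$
where $\beta=8n(2m+n+5)$ does not depend on $r$.

### 1.2 Main Background

If each family is parallel, $g$ is essentially a sum of $k$ ridge functions. Such sums are not dense (Lin & Pinkus, 1993), and their error on Sobolev balls has order $k^{-r/(n-1)}$ (Maiorov, 1999; see Geuchen et al., 2024, for extensions). These are the closest earlier results. Their proofs rely on the number of directions being at most $k$, whereas $\mathfrak S_1$ already has unboundedly many.

Vitushkin and Henkin (1967) allow curved level sets. They show that linear superpositions with finitely many *fixed* $C^1$ inner functions are nowhere dense among the continuous functions on a plane domain. Our knots depend on the target and on the accuracy, which changes the problem. The identity
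$$f=W(x_1+f/W)-Wx_1,\qquad W\to\infty,$$
writes any smooth $f$ as a sum of two functions whose level sets are as nearly flat as we like. A lower bound with unrestricted weights must therefore use exact flatness.

### 1.3 Organization of the Paper

**Section 2** converts a spline into a measure on $O(k)$ Lipschitz curves and treats bounded weights. **Section 3** contains the main step: multiplying this measure by a suitable polynomial gives bounds independent of the weights (theorem 1). **Section 4** proves equation 1.3 (theorem 2). **Section 5** proves equations 1.2 and 1.4 (theorem 4). **Section 6** applies the results to networks and to superpositions, and **section 7** discusses what remains open.

## 2 From Splines to Measures on Curves

### 2.1 Preliminaries

After a similarity, $U=[-2,2]^n$. Let $B$ be the open unit ball. The letters $c,C$ denote positive constants depending only on $n,m,r$, and "large" means larger than such a constant. Put
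$$s=m+\tfrac{n+1}2,\qquad p=16(s+2),\qquad r_0=\max(r,2s+4),$$
and fix an even integer $j_0\ge2(s+r_0+2)$.

We use Jackson's inequality on $B$ and on $U$: for an integer $1\le u\le r_0$, the $L^2$-distance from $f$ to the polynomials of degree at most $D$ is at most $CD^{-u}\|f\|_{H^u}$.

**Proposition 1 (Parallel knots).** We have $k(D)\le\binom{D+n-1}{n-1}$ and $E_k\le Ck^{-r/(n-1)}$.

*Proof.* A polynomial of degree at most $D$ is a sum of $\binom{D+n-1}{n-1}$ continuous ridge functions (Pinkus, 1999). Each is a uniform limit of splines with parallel knots. Now apply Jackson's inequality. ∎

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\mathbb T_M$ be its subgroup of $M$ equally spaced points. Give $X=\mathbb T\times S^{n-1}$ the product Riemannian metric and the invariant probability measure. The point $(\varphi,\theta)\in X$ represents the knot $\theta\cdot x=\cos\varphi$.

If $Y_l$ is a spherical harmonic of degree $l$, we say that $e^{\mathrm ij\varphi}Y_l(\theta)$ has *frequency* $|j|$ and *angular degree* $l$. Let $\mathcal T_L$ be the complex span of these functions for $|j|,l\le L$, and let $\mathcal H_L$ be its subspace of functions independent of $\varphi$. Then $\mathcal T_L\mathcal T_{L'}\subset\mathcal T_{L+L'}$ and $\dim\mathcal T_L\asymp L^n$.

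In a rotation-invariant space of dimension $N$, any orthonormal basis $(F_i)$ and any element $F$ satisfy
$$\sum_i|F_i|^2\equiv N,\qquad\|F\|_\infty\le N^{1/2}\|F\|_2. \tag{2.1}$$

A function *vanishes to order $N$* at $z_0$ if its derivatives of order less than $N$ vanish there. This imposes at most $N^n$ linear conditions. If $F\in\mathcal T_L$ vanishes to order $N$ at $z_0$, Bernstein's inequality along geodesics gives
$$|F(z)|\le\big(2L\operatorname{dist}(z,z_0)\big)^N\|F\|_\infty. \tag{2.2}$$

### 2.2 Geometry of the Knots

**Lemma 1.** Almost everywhere on $B$, any $g\in\mathfrak S_k$ can be written in the form 1.1 with $t_a=\cos\varphi_a$ and $0<\varphi_a\le\pi/2$, without increasing $\sum|\alpha_a|$. The points $(\pm\varphi_a,\theta_a)$ and $(\pi\pm\varphi_a,-\theta_a)$ then lie on the graphs of $\kappa$ maps $\gamma_i:\mathbb T\to S^{n-1}$, each 1-Lipschitz, where $1\le\kappa\le Ck$.

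*Proof.* A knot that misses $B$ contributes a polynomial of degree at most $m$ on $B$. Also $t_+^m=t^m-(-1)^m(-t)_+^m$ for $t\ne0$. So we may assume that the knots are distinct and that $0\le t_a<1$.

Partition the sphere into $C$ sets of angular diameter less than $\pi/3$, and consider the knots with normals in one of these sets. Order them by inclusion of their positive sides within $2B$. For two of them, with normals $\theta,\theta'$, both positive sides contain $(2-\delta)\theta$ for small $\delta$, and both negative sides contain $-\theta$. If they do not cross, they cut $2B$ into three pieces. One of the two mixed sign patterns is then absent, so the knots are comparable.

Hence antichains have at most $k$ elements, and by Dilworth's theorem (1950) these knots split into at most $k$ chains. Along a chain the spherical caps with centers $\theta_a$ and radii $\varphi_a$ are nested, so
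$$\operatorname{dist}(\theta_a,\theta_b)\le|\varphi_a-\varphi_b|.$$
Interpolate along geodesics, extend by constants to $[0,\pi]$, and extend evenly to $\mathbb T$. Together with each resulting map $\gamma$, take also $\varphi\mapsto-\gamma(\varphi-\pi)$. ∎

We write $\Gamma$ for the union of these graphs and $\Gamma_\tau=\{(\tau,\gamma_i(\tau)):i\le\kappa\}$ for its *fiber* over $\tau$.

### 2.3 Test Functions

**Definition 2 (Admissible polynomial).** A function on $X$ is *admissible* if it is a finite linear combination of terms $e^{\mathrm ij\varphi}Y_l$ with $|j|\ge l+j_0$.

**Lemma 2.** There is a linear map $F\mapsto\nu_F$ from admissible polynomials to functions on $\mathbb R^n$ supported in $\overline B$. It sends real functions to real functions and has the following properties.

(a) For each $g\in\mathfrak S_k$ there is a signed measure $\mu$ on $\Gamma$, of total variation at most $\sum|\alpha_a|$, such that $\int g\,\nu_F=\mu(F)$ for all admissible $F$.

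(b) If $F\in\mathcal T_L$ and $0\le u\le r_0$, then $\|\nu_F\|_{H^u}\le CL^{s+u}\|F\|_2$.

(c) If all frequencies of $F$ are at least $N$, then $\nu_F$ is orthogonal to the polynomials of degree at most $N-j_0+m$.

(d) If $F=\cos\lambda\varphi$, with $\lambda$ large and $\lambda\equiv m+1\pmod2$, then $\|\nu_F\|_2\ge c\lambda^s$.

*Proof.* For continuous $F$ and $0\le\varphi\le\pi$, put
$$\Psi_F(\cos\varphi,\theta)=\frac{\sin^{j_0-1}\varphi}4\sum_\pm\Big(F(\pm\varphi,\theta)+(-1)^{m+1}F(\pi\pm\varphi,-\theta)\Big),$$
and put $\Psi_F(t,\theta)=0$ for $|t|>1$. Define $\mu(F)=\sum_a\alpha_a\Psi_F(t_a,\theta_a)$. By lemma 1 this is a measure on $\Gamma$ with the stated variation.

For admissible $F$ we define $\nu_F$ by
$$\widehat{\nu_F}(\rho\theta)=\frac{(-\mathrm i\rho)^{m+1}}{m!}\widehat{\Psi_F}(\rho,\theta),\qquad\rho\in\mathbb R, \tag{2.3}$$
where the Fourier transform on the right is taken in $t$.

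To justify this definition, let $F=e^{\pm\mathrm ij\varphi}Y_l$ with $j\ge l+j_0$. If $j+l+m+1$ is odd, then $\Psi_F=0$. Otherwise $\Psi_F=h(t)Y_l(\theta)$, where $h(\cos\varphi)=\sin^{j_0-1}\varphi\cos j\varphi$. For $u<j-j_0$,
$$\int h(t)t^u\,dt=\int_0^\pi\sin^{j_0}\varphi\,\cos^u\varphi\,\cos j\varphi\,d\varphi=0.$$
Thus $\Xi(\rho)=\rho^{m+1-l}\hat h(\rho)$ is even and entire, and it is bounded by a polynomial times $e^{|\operatorname{Im}\rho|}$.

Extend $Y_l$ to a homogeneous polynomial. The right side of equation 2.3 is a constant times $Y_l(\xi)\,\Xi(\sqrt{\xi\cdot\xi})$ at $\xi=\rho\theta$. This function is entire on $\mathbb C^n$, and $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$. By the Paley–Wiener theorem, $\nu_F$ is supported in $\overline B$. Moreover $\widehat{\nu_F}(\xi)=O(|\xi|^{j-j_0+m+1})$ near $0$, which proves (c).

By equation 2.3, the Radon transform of $\nu_F$ is $(-\partial_t)^{m+1}\Psi_F/m!$. It is real when $F$ is real. Integration by parts gives
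$$\int(\theta\cdot x-t)_+^m\,\nu_F(x)\,dx=\Psi_F(t,\theta).$$
Since $\int P\nu_F=0$ by (c), we get (a).

We have $\partial_t=-(\sin\varphi)^{-1}\partial_\varphi$, so each $t$-derivative consumes at most two powers of $\sin\varphi$. Hence $\|\partial_t^u\Psi_F\|_2\le CL^u\|F\|_2$ for integers $0\le u\le j_0/2-1$. In polar coordinates, $\||\xi|^u\widehat{\nu_F}\|_2$ is a constant times $\||\rho|^{s+u}\widehat{\Psi_F}\|_2$. Hölder's inequality now gives (b).

In case (d), $\|\Psi_F\|_2\le C$ and $\|\partial_t\Psi_F\|_2\ge c\lambda$. Since $s>1$, Hölder's inequality gives $\||\rho|^s\widehat{\Psi_F}\|_2\ge c\lambda^s$. ∎

**Remark.** This is a form of the classical range theorem for the Radon transform (Helgason, 1999). The size of $g$ controls the admissible Fourier coefficients of $\mu$. The other coefficients may be arbitrarily large.

From now on $\lambda$ is a large integer with $\lambda\equiv m+1\pmod2$, and
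$$\ell=\lfloor\lambda/8\rfloor,\qquad F_*=\cos\lambda\varphi,\qquad f_\lambda=\nu_{F_*}/\|\nu_{F_*}\|_2.$$
The target $f_\lambda$ does not depend on $g$. By lemma 2, $\|f_\lambda\|_{H^u}\le C\lambda^u$ for $0\le u\le r_0$.

Our targets have norm at most $1$ in $L^2(B)$, so in proving lower bounds we may assume $\|g\|_{L^2(B)}\le2$. We do so through section 5. Then
$$|\mu(F)|\le CL^s\|F\|_\infty\qquad\text{for admissible }F\in\mathcal T_L. \tag{2.4}$$

**Lemma 3.** There is a constant $\eta>0$ with the following property. Let $V\subset\mathcal T_\ell$ be a subspace of codimension at most $\eta\lambda^n$, with orthonormal basis $(q_i)$, and put
$$K=\frac1{\dim\mathcal T_\ell}\sum_i|q_i|^2.$$
Then $0\le K\le1$, the polynomial $KF_*\in\mathcal T_{2\lambda}$ is admissible, and
$$\int f_\lambda\,\nu_{KF_*}\ge c\lambda^s. \tag{2.5}$$
If also $|\mu(|q|^2F_*)|\le\lambda\|q\|_2^2$ for all $q\in V$, then $\|f_\lambda-g\|_{L^2(B)}\ge c$.

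*Proof.* The frequencies of $KF_*$ lie in $[3\lambda/4,5\lambda/4]$, and its angular degree is at most $\lambda/4$. So it is admissible. Equation 2.1 gives $0\le K\le1$ and $\|1-K\|_2^2\le\int(1-K)\le C\eta$. Therefore
$$\int f_\lambda\nu_{KF_*}\ge\|\nu_{F_*}\|_2-C\sqrt\eta\,\lambda^s,$$
which proves equation 2.5 for small $\eta$.

Under the last hypothesis, $|\int g\,\nu_{KF_*}|\le\lambda$. The conclusion follows because $s>1$ and $\|\nu_{KF_*}\|_2\le C\lambda^s$. ∎

**Remark.** The use of radial targets and of duality with quadrature formulas follows the work of Oskolkov (1997) and Konovalov, Leviatan and Maiorov (2008) on ridge functions. There the maps $\gamma_i$ are constant, so many polynomials vanish on all of $\Gamma$. On a general Lipschitz curve no nonzero polynomial vanishes.

### 2.4 Bounded Weights

**Proposition 2.** Suppose that $\sum|\alpha_a|\le W$, where $W\ge1$, and that $\lambda^{n-1}\ge Ck\log^n(W\lambda)$. Then $\|f_\lambda-g\|_{L^2(B)}\ge c$.

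*Proof.* Let $N=\lceil n\log_2(W\lambda)\rceil$. Let $V$ consist of the $q\in\mathcal T_\ell$ that vanish to order $N$ on $\Gamma_\tau$ for all $\tau\in\mathbb T_{4\lambda}$. Its codimension is at most $4\lambda\kappa N^n\le\eta\lambda^n$.

Every point of $\Gamma$ is within $\sqrt2\pi/(4\lambda)$ of one of these fibers. By equation 2.2, $|q|\le2^{-N}\|q\|_\infty$ on $\Gamma$. Hence $|\mu(|q|^2F_*)|\le CW4^{-N}\lambda^n\|q\|_2^2\le\lambda\|q\|_2^2$, and lemma 3 applies. ∎

This bound is lost as $W\to\infty$. The next section removes the dependence on $W$.

## 3 Removal of Large Weights

We use only three facts about $\mu$: it is finite, it is supported on $\Gamma$, and it satisfies equation 2.4.

**Definition 3 (Size after multiplication).** For a polynomial $Q$ on $X$, put
$$\Lambda(Q)=\sup\big\{e^{-L^{1/5}}|\mu(QF)|:\ L\ge1,\ F\in\mathcal T_L,\ \|F\|_\infty\le1\big\}.$$
This is finite because $\mu$ is a finite measure.

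### 3.1 Localized Kernels

Fix a Gevrey function $\omega:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, with $\|\omega^{(u)}\|_\infty\le C^{u+1}(u!)^2$ for all $u$. Put
$$\phi_{J,\tau}(\varphi)=\sum_j\big(1-\omega(|j|/J)\big)e^{\mathrm ij(\varphi-\tau)}.$$
For $F\in\mathcal T_J$ we have the reproducing formula
$$F(\varphi,\theta)=\frac1{2\pi}\int_{\mathbb T}F(\tau,\theta)\,\phi_{J,\tau}(\varphi)\,d\tau. \tag{3.1}$$
Integration by parts and Poisson summation give
$$|\phi_{J,\tau}(\varphi)|\le CJe^{-c\sqrt{J\operatorname{dist}(\varphi,\tau)}}. \tag{3.2}$$

For $R\ge1$, the function $\omega(Ry)$ is approximated on $0\le y\le8$ by a polynomial of degree at most $N$ with error at most
$$Ce^{-c\sqrt{N/R}}. \tag{3.3}$$
Indeed, the univariate Jackson theorem gives the error $(CRu^2/N)^u$ for $1\le u\le N/2$, and we take $u$ near $c\sqrt{N/R}$. After an affine adjustment, the polynomial takes values in $[0,1]$.

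### 3.2 A Single Fiber

**Lemma 4.** Let $L\ge\kappa$ be large and let $J\ge L^{16}$. Suppose that $Q,Y\in\mathcal T_L$ are bounded by $1$ and that $QY$ vanishes to order $p$ on $\Gamma_\tau$. Then
$$|\mu(QY\phi_{J,\tau})|\le CJ^{-1}+C\Lambda(Q)e^{-cJ^{1/4}}. \tag{3.4}$$

*Proof.* By equations 2.2 and 3.2, $QY\phi_{J,\tau}\to0$ uniformly on $\Gamma$ as $J\to\infty$. It therefore suffices to prove the same bound with
$$\psi=\phi_{2J,\tau}-\phi_{J,\tau}$$
in place of $\phi_{J,\tau}$, and then to sum over $J,2J,4J,\dots$. The frequencies of $\psi$ lie between $J$ and $4J$.

**Part 1: cutoffs.** Embed $X$ in $\mathbb C\times\mathbb R^n$ by $z=(e^{\mathrm i\varphi},\theta)$. Let $z_i$ be the points of $\Gamma_\tau$. Each function $|z-z_i|^2$ belongs to $\mathcal T_1$ and takes values in $[0,8]$. With $R=J^{1/4}$, put
$$\chi=1-\prod_{i\le\kappa}\omega(R|z-z_i|^2),\qquad\zeta=\omega\big(10R|e^{\mathrm i\varphi}-e^{\mathrm i\tau}|^2\big).$$
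On the $i$th graph, $|z-z_i|^2\le5|e^{\mathrm i\varphi}-e^{\mathrm i\tau}|^2$. So at each point of $\Gamma$ either $\zeta=1$ or $\chi=1$. Thus
$$\chi+(1-\chi)\zeta=1\quad\text{on }\Gamma. \tag{3.5}$$

Let $N\ge J/10$. Apply equation 3.3 to each factor, with degree $\lfloor N/(\kappa+1)\rfloor$. Since $\kappa R\le J^{5/16}$, both $\chi$ and $(1-\chi)\zeta$ are within $Ce^{-cN^{1/4}}$ of $\mathcal T_N$ in the uniform norm. Let $\chi_0\in\mathcal T_{J/10}$ be such an approximation of $\chi$. By equation 3.5,
$$\mu(QY\psi)=\mu(QY\psi\chi_0)+\mu(QG),\qquad G=Y\psi\big(\chi-\chi_0+(1-\chi)\zeta\big).$$

**Part 2: the first term.** The polynomial $QY\psi\chi_0\in\mathcal T_{5J}$ has frequencies at least $9J/10-2L$ and angular degree at most $J/10+2L$. It is therefore admissible.

On the support of $\chi$, equation 2.2 gives
$$|QY|\le(CLJ^{-1/8})^p\le CJ^{-s-2}.$$
Elsewhere $|\chi_0|\le Ce^{-cJ^{1/4}}$. As $\|\psi\|_\infty\le CJ$, equation 2.4 yields $|\mu(QY\psi\chi_0)|\le CJ^{-1}$.

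**Part 3: the second term.** On the support of $\zeta$ we have $\operatorname{dist}(\varphi,\tau)\ge cJ^{-1/8}$. By equation 3.2 and the choice of $\chi_0$, it follows that $\|G\|_\infty\le Ce^{-cJ^{1/4}}$.

For $N\ge10J$ we have $Y\psi\in\mathcal T_{N/2}$, so part 1 shows that $G$ is within $Ce^{-cN^{1/4}}$ of $\mathcal T_N$. Taking differences of successive approximations, we obtain a uniformly convergent series
$$G=\sum_{u\ge0}G_u,\qquad G_u\in\mathcal T_{N_u},\qquad\|G_u\|_\infty\le Ce^{-cN_u^{1/4}},$$
where $N_u=10\cdot2^uJ$. Consequently
$$|\mu(QG)|\le C\Lambda(Q)\sum_ue^{N_u^{1/5}-cN_u^{1/4}}\le C\Lambda(Q)e^{-cJ^{1/4}}.\qquad∎$$

The points of a fiber may be arbitrarily close together, so we need an interpolation bound that does not depend on their separation.

**Lemma 5.** Let $p\kappa\le d\le L$, let $\tau\in\mathbb T$, and let $Y\in\mathcal H_L$ be bounded by $1$. Then $Y=Y'+Y''$, where $Y'\in\mathcal H_d$, where $Y''\in\mathcal H_L$ vanishes to order $p$ on $\Gamma_\tau$, and where both terms are bounded by $L^{2d}$.

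*Proof.* Extend $Y$ to a harmonic polynomial, which is bounded by $1$ on $B$. Kellogg's inequality (1928) states that differentiating a polynomial of degree at most $L$ in a unit direction increases its supremum on $B$ by a factor of at most $L^2$.

List each $\gamma_i(\tau)$ exactly $p$ times, as $x_0,\dots,x_{p\kappa-1}$. The Kergin interpolant is
$$Y'(x)=\sum_{j<p\kappa}\int_{\Sigma_j}D^jY\Big(\sum_{i\le j}u_ix_i\Big)[x-x_0,\dots,x-x_{j-1}]\,du,$$
where $\Sigma_j$ is the standard simplex, of volume $1/j!$. At a node listed at least $p$ times, it matches all derivatives of $Y$ of order less than $p$ (Kergin, 1980; Micchelli & Milman, 1980). On $\overline B$ it is bounded by
$$\sum_{j<d}\frac{(2L^2)^j}{j!}\le e^2L^{2d-2}.$$
Restrict $Y'$ to the sphere and put $Y''=Y-Y'$. ∎

### 3.3 A Bound Independent of the Weights

**Theorem 1 (Removal of large weights).** Let $d\ge p\kappa$ be a large integer and let $M\ge10d$. Suppose that $Q\in\mathcal T_d$ is bounded by $1$ and vanishes to order $p$ on $\Gamma_\tau$ for every $\tau\in\mathbb T_M$. Then
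$$\Lambda(Q)\le2(15d)^{15d}.$$
Moreover, with $J=d^{16}$, the following hold for all $\tau\in\mathbb T$ and $Y\in\mathcal H_d$.

(a) $|\mu(QY\phi_{J,\tau})|\le CJ^{s+2}\|Y\|_\infty$.

(b) If $QY$ vanishes to order $p$ on $\Gamma_\tau$, then $|\mu(QY\phi_{J,\tau})|\le CJ^{-1}\|Y\|_\infty$.

*Proof.* Write $\Lambda=\Lambda(Q)$.

**Part 1: low angular degree.** Let $Y\in\mathcal H_d$ be bounded by $1$, and let $J\ge d^{16}$ be arbitrary. Consider the trigonometric polynomial
$$h(\tau)=\mu(QY\phi_{J,\tau})=\sum_j\big(1-\omega(|j|/J)\big)\,\mu(QYe^{\mathrm ij\varphi})\,e^{-\mathrm ij\tau}.$$
Write $h=h_0+h_1$, where $h_0$ collects the terms with $|j|\le4d$.

For $|j|>4d$, the polynomial $QYe^{\mathrm ij\varphi}$ has frequencies above $3d$ and angular degree at most $2d$, so it is admissible. Equation 2.4 gives $\|h_1\|_\infty\le CJ^{s+1}$.

At the points of $\mathbb T_M$, lemma 4 bounds $h$. Hence $|h_0|\le CJ^{s+1}+C\Lambda e^{-cJ^{1/4}}$ on $\mathbb T_M$. Since $M>8d$, the discrete Fourier transform gives the same bound for each of the $8d+1$ coefficients of $h_0$. Therefore
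$$|\mu(QY\phi_{J,\tau})|\le CJ^{s+2}+C\Lambda e^{-cJ^{1/4}}\qquad\text{for every }\tau\in\mathbb T. \tag{3.6}$$

**Part 2: arbitrary degree.** Let $L\ge d$, let $F\in\mathcal T_L$ be bounded by $1$, and take $J=L^{16}$. For each $\tau$, split $F(\tau,\cdot)=Y'+Y''$ by lemma 5. Apply equation 3.6 to $Y'$ and lemma 4 to $Y''$. Integrating over $\tau$ with equation 3.1, we get
$$|\mu(QF)|\le CL^{2d}\big(L^{16(s+2)}+\Lambda e^{-cL^4}\big)\le L^{3d}+\tfrac12\Lambda,$$
because $L\ge d$ and $d$ is large. For $L<d$, use $\mathcal T_L\subset\mathcal T_d$.

Both $d^{3d}$ and $\sup_LL^{3d}e^{-L^{1/5}}$ are at most $(15d)^{15d}$. It follows that
$$\Lambda\le(15d)^{15d}+\tfrac12\Lambda.$$
As $\Lambda$ is finite, this proves the first claim.

For $J=d^{16}$ we now have $\Lambda e^{-cJ^{1/4}}\le CJ^{-1}$. So (a) follows from equation 3.6, and (b) from lemma 4. ∎

**Remark.** Choosing an auxiliary polynomial by counting vanishing conditions, and then bounding a quantity by a fraction of itself, is an idea of Siegel (1955). Theorem 1 also resembles the converse of Abel's theorem (Griffiths, 1976), by which an exact relation among functions with flat level sets forces those level sets to form an algebraic family. Here the cancellation is only approximate, and the families are only Lipschitz and may be tangent to each other.

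## 4 Two-Dimensional Input

Let $n=2$, and identify $S^1$ with the circle $|w|=1$ in $\mathbb C$. The additional tool in this case is that zeros of high order can be moved at little cost.

**Lemma 6.** Let $a_i,b_i\in S^1$ satisfy $|a_i-b_i|\le1/(2\ell)$ for $i\le\kappa$, and suppose that $p\kappa2^{-N}\le1$. Let $\Phi(w)$ be a polynomial of degree at most $2\ell$ that is divisible by $\prod_i(w-a_i)^{Np}$. Then some polynomial $\widetilde\Phi$ of degree at most $2\ell$ is divisible by $\prod_i(w-b_i)^p$ and satisfies
$$\|\Phi-\widetilde\Phi\|_{L^\infty(S^1)}\le C\kappa2^{-N}\|\Phi\|_{L^\infty(S^1)}.$$

*Proof.* Put
$$\widetilde\Phi(w)=\Phi(w)\prod_i\bigg(1-\Big(\frac{b_i-a_i}{w-a_i}\Big)^N\bigg)^p.$$
This replaces each factor $(w-a_i)^{Np}$ by $((w-a_i)^N-(b_i-a_i)^N)^p$, which has the same degree and is divisible by $(w-b_i)^p$.

On $|w|=1+1/\ell$, each quotient has modulus at most $1/2$, so the product differs from $1$ by at most $C\kappa2^{-N}$. On the same circle, $|\Phi|\le e^2\|\Phi\|_{L^\infty(S^1)}$. Apply the maximum principle to $\Phi-\widetilde\Phi$. ∎

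**Theorem 2 (Rate for two-dimensional input).** Let $n=2$. If $\lambda\ge Ck\log^2\lambda$, then $\|f_\lambda-g\|_{L^2(B)}\ge c$ for every $g\in\mathfrak S_k$. Consequently
$$c\,(k\log^2(2k))^{-r}\le E_k\le Ck^{-r}.$$

*Proof.* Take $d=\ell$, $M=10\ell$, $J=\ell^{16}$ and $N=\lceil(s+4)\log_2J\rceil$. Then $d\ge p\kappa$ and $N\ge p$.

Let $V$ consist of the $q\in\mathcal T_\ell$ such that
$$w^\ell\,\partial_\varphi^uq(\tau',w)\quad\text{is divisible by}\quad\prod_i\big(w-\gamma_i(\tau')\big)^{Np}$$
for all $\tau'\in\mathbb T_M$ and $0\le u<N$. Its codimension is at most
$$MN^2p\kappa\le Ck\lambda\log^2\lambda\le\eta\lambda^2.$$

Let $q\in V$ be bounded by $1$. Then theorem 1 applies to $Q=q$.

Given $\tau\in\mathbb T$, choose $\tau'\in\mathbb T_M$ with $|\tau-\tau'|\le1/(2\ell)$. By Bernstein's inequality, $q(\tau,\cdot)$ differs by at most $2^{-N}$ from
$$Y_0=\sum_{u<N}\frac{(\tau-\tau')^u}{u!}\,\partial_\varphi^uq(\tau',\cdot).$$
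Apply lemma 6 to $w^\ell Y_0$, with $a_i=\gamma_i(\tau')$ and $b_i=\gamma_i(\tau)$. After dividing by $w^\ell$ and conjugating, we obtain
$$\overline{q(\tau,\cdot)}=Y'+Y'',\qquad Y',Y''\in\mathcal H_\ell.$$
Here $\|Y'\|_\infty\le C\kappa2^{-N}\le CJ^{-s-3}$, while $Y''$ is bounded by $C$ and vanishes to order $p$ on $\Gamma_\tau$.

Theorem 1(a) for $Y'$ and theorem 1(b) for $Y''$ give
$$\big|\mu\big(q\,\overline{q(\tau,\cdot)}\,\phi_{J,\tau}\big)\big|\le CJ^{-1}.$$
Multiply by $F_*(\tau)$ and integrate, using equation 3.1 for $\bar qF_*$. By homogeneity and equation 2.1, every $q\in V$ satisfies
$$|\mu(|q|^2F_*)|\le CJ^{-1}\|q\|_\infty^2\le C\lambda^2J^{-1}\|q\|_2^2\le\lambda\|q\|_2^2.$$
Lemma 3 proves the first claim.

For the lower bound on $E_k$, take $\lambda\asymp k\log^2(2k)$ and use $\|f_\lambda\|_{H^r}\le C\lambda^r$. The upper bound is proposition 1. ∎

## 5 Arbitrary Input Dimensionality

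In higher dimensions we cannot factor polynomials as in lemma 6. Instead we use only fibers on which $Q$ vanishes exactly, and we assemble a test function from them.

### 5.1 Polynomials with a Prescribed Fiber

**Lemma 7.** Let $d\ge\ell$. There are subspaces $V_\tau\subset\mathcal H_\ell$, for $\tau\in\mathbb T_d$, with
$$\sum_\tau\operatorname{codim}V_\tau\le Ckd$$
and with the following property. Each $Y\in V_\tau$ equals $Q(\tau,\cdot)$ for some $Q\in\mathcal T_d$ that has angular degree at most $\ell$, vanishes to order $p$ on all fibers over $\mathbb T_{10d}$, and satisfies $\|Q\|_\infty\le C\lambda^{n/2}\|Y\|_2$.

*Proof.* Consider the space of sums $\sum_{0\le j<d}e^{\mathrm ij\varphi}Z_j(\theta)$ with $Z_j\in\mathcal H_\ell$. Evaluation on $\mathbb T_d$ identifies it with the orthogonal sum of $d$ copies of $\mathcal H_\ell$, and
$$\sum_{\tau\in\mathbb T_d}\|Q(\tau,\cdot)\|_2^2=d\,\|Q\|_2^2.$$
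The vanishing conditions define a subspace of codimension at most $10d\kappa p^n$. Let $\Pi$ be the orthogonal projection onto it, with diagonal blocks $\Pi_\tau$. Then $0\le\Pi_\tau\le I$ and $\sum_\tau\operatorname{tr}(I-\Pi_\tau)\le Ckd$.

Let $V_\tau$ be spanned by the eigenvectors of $\Pi_\tau$ with eigenvalues at least $1/2$. Its codimension is at most $2\operatorname{tr}(I-\Pi_\tau)$.

For $Y\in V_\tau$, place $(\Pi_\tau|_{V_\tau})^{-1}Y$ in the copy indexed by $\tau$, and apply $\Pi$. The resulting $Q$ satisfies $Q(\tau,\cdot)=Y$ and $d\|Q\|_2^2\le4\|Y\|_2^2$. By equation 2.1, $\|Q\|_\infty^2\le4\dim\mathcal H_\ell\,\|Y\|_2^2$. ∎

### 5.2 The Lower Bound

**Theorem 3.** There is an integer constant $A$ with the following property. Let $P_\lambda$ be the orthogonal projection of $f_\lambda$ in $L^2(B)$ onto the polynomials of degree at most $A\lambda/2$. If $\lambda^{n-1}\ge Ck$, then every $g\in\mathfrak S_k$ satisfies
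$$\|f_\lambda-g\|_{L^2(B)}\ge c\lambda^{-\beta},\qquad\|P_\lambda-g\|_{L^2(B)}\ge c\lambda^{-\beta},$$
where $\beta=16n(s+2)=8n(2m+n+5)$.

*Proof.* We fix $A\ge8$ in part 3, using only constants that do not depend on $A$. The constants in the statement are chosen afterwards. Put
$$b=A\lambda,\qquad d=A\lambda^n,\qquad J=d^{16}.$$
Then $d\ge p\kappa$.

**Part 1: the test function.** Apply lemma 7. Among the $d/b$ cosets of $\mathbb T_b$ in $\mathbb T_d$, some coset $T=\tau_0+\mathbb T_b$ satisfies $\sum_{\tau\in T}\operatorname{codim}V_\tau\le Ckb$. Thus
$$V=\{q\in\mathcal T_\ell:\ q(\tau,\cdot)\in V_\tau\text{ for all }\tau\in T\}$$
has codimension at most $CkA\lambda\le\eta\lambda^n$.

Let $(q_i)$ and $K$ be as in lemma 3. Let $Q_{\tau,i}$ be the polynomial that lemma 7 provides for $q_i(\tau,\cdot)$. Define
$$F=\frac1{b\dim\mathcal T_\ell}\sum_{\tau\in T}\sum_iF_*(\tau)\,Q_{\tau,i}\,\overline{q_i(\tau,\cdot)}\,\phi_{J,\tau}.$$
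Then $F\in\mathcal T_{3J}$, and its angular degree is at most $2\ell$.

We have $\|Q_{\tau,i}\|_\infty\|q_i\|_\infty\le C\lambda^{2n}\le J$. Since $T\subset\mathbb T_{10d}$, theorem 1(b) applies to every term. Therefore
$$|\mu(F)|\le C,\qquad\|F\|_\infty\le CJ^2. \tag{5.1}$$

**Part 2: its frequencies.** For $|j|\le J-d$, the $j$th Fourier coefficient in $\varphi$ of $Q_{\tau,i}\phi_{J,\tau}$ is $q_i(\tau,\theta)e^{-\mathrm ij\tau}$. So the $j$th coefficient of $F$ is
$$\frac1b\sum_{\tau\in T}(KF_*)(\tau,\theta)\,e^{-\mathrm ij\tau}.$$
This is also the $j$th coefficient of the formal sum $\sum_{v\in\mathbb Z}F_v$, where $F_v=KF_*e^{\mathrm ivb(\varphi-\tau_0)}$. Hence
$$F=KF_*+\sum_{0<|v|\le J/(2b)}F_v+F_\infty, \tag{5.2}$$
where $F_\infty\in\mathcal T_{3J}$ has frequencies at least $J/4$ and $\|F_\infty\|_\infty\le CJ^2$.

The frequencies of $F_v$ are within $2\lambda$ of $|v|b$. All terms of equation 5.2 have angular degree at most $\lambda/4$. So each of them is admissible, and so is $F$.

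**Part 3: pairing with the targets.** Suppose that $G\in\mathcal T_L$ is admissible and has frequencies at least $N\ge2j_0$. By lemma 2(b), lemma 2(c) and Jackson's inequality,
$$\Big|\int f_\lambda\nu_G\Big|\le C(\lambda/N)^{r_0}L^s\|G\|_\infty.$$
Since $r_0\ge2s+4$ and $\lambda\le J^{1/2}$, this gives
$$\sum_{v\ne0}\Big|\int f_\lambda\nu_{F_v}\Big|\le C\lambda^s\sum_{v\ge1}(vA)^{s-r_0}\le\frac{C\lambda^s}A,\qquad\Big|\int f_\lambda\nu_{F_\infty}\Big|\le C.$$

By lemma 2(c), $P_\lambda$ is orthogonal to $\nu_{F_\infty}$ and to every $\nu_{F_v}$ with $v\ne0$. Jackson's inequality also gives
$$\Big|\int(f_\lambda-P_\lambda)\,\nu_{KF_*}\Big|\le\frac{C\lambda^s}A.$$

The constants in these estimates and in equation 2.5 do not depend on $A$. Fix $A$ so large that $|\int f\nu_F|\ge c\lambda^s$ for both $f=f_\lambda$ and $f=P_\lambda$.

By equation 5.1, $|\int g\nu_F|\le C$ and $\|\nu_F\|_2\le CJ^{s+2}\le C\lambda^\beta$. The Cauchy–Schwarz inequality completes the proof. ∎

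**Theorem 4 (Number of strict partial orders).** For all $n\ge2$, $m\ge0$ and $D,k\ge1$,
$$cD^{n-1}\le k(D)\le\binom{D+n-1}{n-1},\qquad ck^{-(r+\beta)/(n-1)}\le E_k\le Ck^{-r/(n-1)}.$$

*Proof.* Apply theorem 3 with $\lambda\asymp k^{1/(n-1)}$. The polynomial $P_\lambda$ has degree at most $Ck^{1/(n-1)}$ and lies outside the closure of $\mathfrak S_k$. This gives the first lower bound. The target $f_\lambda/\|f_\lambda\|_{H^r}$ gives the second. The upper bounds are proposition 1. ∎

## 6 Consequences for Networks and Superpositions

We use the inclusion $\mathfrak S_k+\mathfrak S_{k'}\subset\mathfrak S_{k+k'}$, which is immediate from definition 1.

**Corollary 1 (Failure of universal approximation).** For all $k$ and $m$, the set $\mathfrak S_k$ is nowhere dense in $L^2(U)$. This remains true if a fixed number $k'$ of units with arbitrary continuous activation functions may be added. The lower bounds above then hold with $k+k'$ in place of $k$.

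*Proof.* If the closure of $\mathfrak S_k$ contained a ball, then taking differences and scaling would make $\mathfrak S_{2k}$ dense. This contradicts theorem 4. An added unit is a continuous ridge function, so it lies in the closure of $\mathfrak S_1$. ∎

**Remark.** In particular, the spline approximation asserted in theorem 18 of Huang (2025) fails for some polynomial targets, however the standard partition is tilted or refined. Sigmoidal networks themselves are universal (Pinkus, 1999), but their universality cannot be explained by splines over a bounded number of non-crossing orders.

**Corollary 2 (Superpositions with flat level sets).** Call a continuous function $u:U\to\mathbb R$ *flat* if each set $\{u>t\}$ is the intersection of $U$ with an open half-space. Equations 1.2–1.4, with $m=0$, also hold for the class of sums
$$\sum_{i=1}^kh_i(u_i(x)),$$
where the flat functions $u_i$ and the continuous functions $h_i$ may all depend on the target and on the accuracy.

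*Proof.* Approximate $h_i$ uniformly on $u_i(U)$ by combinations of indicators of half-lines $(t,\infty)$. The sets $\{u_i>t\}$ are nested, so their knots do not cross. Hence the class lies in the closure of $\mathfrak S_k$, which gives the lower bounds. It contains all sums of $k$ continuous ridge functions, which gives the upper bounds. ∎

**Remark.** Kolmogorov (1957) represents every continuous function exactly with $2n+1$ terms, using inner functions that are not flat. Corollary 2 shows that with flat inner functions no fixed number of terms suffices, even for approximation.

## 7 Discussion

Tilting the knots within each order adds unboundedly many directions. Yet it saves at most a constant factor in the number of orders needed for polynomials. For Sobolev functions in the plane, it saves at most a squared logarithm.

Two gaps remain. We do not know whether the logarithm in theorem 2 is necessary. For $n\ge3$ and unrestricted weights, we have not removed $\beta$ from theorem 4. Proposition 2 removes it when the weights are limited: if $\sum|\alpha_a|\le W$ with $W\ge k+1$, then applying it after rescaling by $\|f_\lambda\|_{H^r}$ gives the lower bound $c\,(k\log^nW)^{-r/(n-1)}$. A power improvement over parallel knots would therefore require weights exponential in a power of $k$.

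Finally, the general definition of a strict partial order in Huang (2024) permits knots to cross away from the ordered regions. Our bounds count pairwise crossing knots, so for such orders they give the number of pairwise crossing knots that an accurate solution must contain.
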